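# Minimax learning rates for least squares regularized regression with an unbounded projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reproducing kernel Hilbert space is not dense in $L^2$, least squares regularization learns the projection of the regression function onto the closure of the space. This projection may be unbounded even if the outputs are bounded. We find the minimax order of the squared $L^2$ error for learning it from $m$ samples. The worst case is taken over bounded kernels and distributions satisfying a moment hypothesis, an approximation error condition with exponent $0<\beta\le1$, and a capacity condition. Under a sup-norm covering number condition with exponent $0<s<2$, the order is $m^{-\min\{\beta,\,2\beta/(2\beta+s)\}}$, except when $s=2(1-\beta)$ and $\beta\le(\sqrt5-1)/2$. In that case an extra logarithmic or doubly logarithmic factor appears, which we determine. Under the eigenvalue decay $O(i^{-1/p})$ alone, with $0<p\le1$, the order is $m^{-\beta/(1+p\beta)}$. We also treat the two conditions jointly. Suitably tuned regularization attains all these rates, and the lower bounds hold for every algorithm, even with noise-free outputs.

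*Keywords:* Learning theory; Least squares regression; Minimax lower bound; Covering number; Eigenvalue decay

## 1. Introduction

Let $X$ be a separable metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a continuous positive semi-definite kernel with $K(x,x)\le\kappa^2$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, least squares regularization returns

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Its natural target is the orthogonal projection $f_{\mathcal H}$ of $f_\rho$ onto the closure of $\mathcal H_K$ in $L^2_{\rho_X}$. Indeed, for $f\in\mathcal H_K$, the quantity $\|f-f_{\mathcal H}\|_\rho^2$ is the excess of the least squares risk of $f$ over the infimum of that risk on $\mathcal H_K$.

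Wang and Zhou [18] studied (1.1) under three assumptions. The first allows unbounded outputs.

**Moment hypothesis.** For some $C,M>0$,

$$\int|y|^\ell\,d\rho(y|x)\le C\,\ell!\,M^\ell\qquad\forall \ell\in\mathbb N,\ x\in X.\tag{1.2}$$

The second is a decay of the approximation error with exponent $0<\beta\le1$:

$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\{\|f-f_{\mathcal H}\|_\rho^2+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta\qquad\forall\lambda>0.\tag{1.3}$$

The third concerns the least number $\mathcal N(B_1,\eta)$ of sup-norm balls of radius $\eta$ that cover the unit ball $B_1$ of $\mathcal H_K$:

$$\log\mathcal N(B_1,\eta)\le C_0\eta^{-s}\qquad\forall\eta>0.\tag{1.4}$$

They proved the rate $m^{\epsilon-\beta/(1+s)}$ when $f_{\mathcal H}=f_\rho$, and noted in their Remark 2 that the analysis extends to the target $f_{\mathcal H}$.

This paper determines how far that rate for $f_{\mathcal H}$ can be improved, by (1.1) or by any other algorithm. The difficulty is that (1.2) bounds $f_\rho$ but not $f_{\mathcal H}$. The residual $y-f_{\mathcal H}(x)$ can therefore be large on small sets, and it acts as noise.

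We begin with the answer under the three assumptions above. Let $\beta_*=(\sqrt5-1)/2$, and for $m\ge3$ set

$$R_m=\begin{cases}
m^{-2\beta/(2\beta+s)},& s>2(1-\beta),\\
m^{-\beta},& s<2(1-\beta),\\
m^{-\beta},& s=2(1-\beta),\ \beta>\beta_*,\\
m^{-\beta}(\log\log m)^{\beta},& s=2(1-\beta),\ \beta=\beta_*,\\
m^{-\beta}(\log m)^{\beta(1-\beta-\beta^2)/(1-\beta)},& s=2(1-\beta),\ \beta<\beta_*.
\end{cases}$$

**Theorem 1.** *Let $0<\beta\le1$ and $0<s<2$.*

*(i) Assume (1.2), (1.3) and (1.4). There is a choice of $\lambda$, depending only on $m,\beta,s$, such that for all $m\ge3$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\le\widetilde C\,R_m\Big(\log\frac4\delta\Big)^4.$$

*Here $\widetilde C$ depends only on $\kappa$ and the constants and exponents in the assumptions.*

*(ii) There are a continuous kernel on a compact metric space satisfying (1.4) and constants $C_\beta,c>0$ with the following property. For every sufficiently large $m$ and every algorithm $\mathbf z\mapsto\hat f_{\mathbf z}$, some $\rho$ satisfying $|y|\le1$ and (1.3) has*

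$$\operatorname{Prob}\{\|\hat f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\ge cR_m\}\ge\tfrac1{15}.$$

Theorem 1 follows from the results of the next section, which also take eigenvalue decay into account.

## 2. Main results

For a probability measure $\nu$ on $X$, let $T_\nu=\int K_x\otimes K_x\,d\nu$. This is the positive trace class operator on $\mathcal H_K$ with $\langle T_\nu f,f\rangle_K=\int f^2d\nu$. Put $T=T_{\rho_X}$. Its nonzero eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ are those of the integral operator $L_K$ with kernel $K$ on $L^2_{\rho_X}$.

**Definition 1.** Let $0<p\le r\le1$. The pair $(K,\rho_X)$ has *capacity $(p,r)$* if

$$\sigma_i\le C_p\,i^{-1/p}\qquad\forall i\tag{2.1}$$

and, in case $r<1$, condition (1.4) holds with $s=2r$.

**Remark 1.** Either condition can be switched off. For $r=1$ no covering number condition is imposed. For $p=r$, condition (2.1) is automatic: use Lemma 4 below if $r<1$, and $\operatorname{tr}T\le\kappa^2$ if $r=1$.

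**Definition 2.** Put $\gamma=\frac pr(\beta+r-1)$ and

$$\lambda_m=\begin{cases}
1/m,&\beta+r<1,\\[2pt]
\dfrac1m\displaystyle\sum_{1\le k\le1+\log_2m}k^{-\beta^2/(1-\beta)},&\beta+r=1,\\[2pt]
m^{-1/(1+\gamma)},&\beta+r>1.
\end{cases}\tag{2.2}$$

In every case $1/m\le\lambda_m\le1$. The next two theorems show that $\lambda_m^\beta$ is the minimax order.

**Theorem 2.** *Assume (1.2), condition (1.3) with $0<\beta\le1$, and capacity $(p,r)$. Take $\lambda=\lambda_m$. For all $m\in\mathbb N$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\le\widetilde C\,\lambda_m^\beta\Big(\log\frac4\delta\Big)^4,$$

*where $\widetilde C$ depends only on $\kappa,C,M,\beta,C_\beta,p,C_p,r$ and, if $r<1$, on $C_0$.*

**Theorem 3.** *For each $0<r\le1$ there are a separable metric space $X$, compact if $r<1$, a bounded continuous kernel $K$, and a function $F:X\to\{-1,0,1\}$ with the following property.*

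*Given $0<\beta\le1$ and $0<p\le r$, there are positive constants $C_\beta,C_p,C_0,c,m_0$ such that, for every $m\ge m_0$ and every algorithm $\mathbf z\mapsto\hat f_{\mathbf z}$, some $\rho$ satisfies (1.3), has capacity $(p,r)$, has $y=F(x)$ almost surely, and gives*

$$\operatorname{Prob}\{\|\hat f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\ge c\lambda_m^\beta\}\ge\tfrac1{15}.\tag{2.3}$$

The algorithm may be randomized, and its output need not lie in $\mathcal H_K$. As usual in a minimax bound, $\rho$ may depend on $m$. The kernel does not.

**Remark 2.** In Theorem 3 the regression function is known in advance, so the whole error comes from not knowing $\rho_X$. If $\rho_X$ is known, the estimator $(T+\lambda I)^{-1}\frac1m\sum_iy_iK_{x_i}$ is available. Its mean is the minimizer in (1.3), and its variance is $O(\lambda^{-p}/m)$ by (1.2) and Lemma 4. It therefore attains the familiar rate $m^{-\beta/(\beta+p)}$ in expectation. Now

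$$1+\gamma-(\beta+p)=(1-\beta)(1-p/r).$$

So for $\beta<1$, an unknown marginal costs a power of $m$ unless $p=r\ge1-\beta$. In particular, for $\beta<1$, condition (1.4) with $s<2$ gives a polynomially faster minimax rate than the eigenvalue decay $O(i^{-2/s})$ that it implies.

**Remark 3.** If (1.4) holds only with some $s\ge2$, Theorem 2 with $p=r=1$ gives the exponent $\beta/(1+\beta)$. It cannot be increased, because the kernels of Theorem 3 with $r<1$ arbitrarily close to $1$ satisfy such a condition. We do not determine logarithmic factors for these $s$.

The rates also occur for familiar kernels. In both examples below we assume (1.2) and (1.3). The stated order is attained by (1.1), and the lower bound (2.3) holds for the given kernel with suitable constants in the assumptions.

**Example 1** (partial splines). Let $X=[-1,1]\times[0,1]^n$ and $K((t,u),(t',u'))=tt'+K_0(u,u')$, where $K_0$ reproduces the Sobolev space $H^\alpha([0,1]^n)$ of integer order $\alpha>n/2$. If $\beta\ne1-\frac n{2\alpha}$, the minimax order over all marginals is

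$$m^{-\min\{\beta,\ 2\alpha\beta/(2\alpha\beta+n)\}}.$$

**Example 2** (unbounded inputs). Let $X=[-1,1]\times\mathbb R^n$ and $K((t,u),(t',u'))=tt'+e^{-|u-u'|^2}$. Over marginals with $\int|u|^qd\rho_X\le C_q$, where $q>0$, the minimax order is

$$m^{-\beta/(1+p\beta)},\qquad p=\frac n{n+q}.$$

Thus the rate $m^{\epsilon-\beta}$ for $C^\infty$ kernels on bounded domains does not extend to unbounded input spaces under any finite moment of the input.

We now compare these results with two lines of earlier work.

The first concerns learning rates for kernel methods. Caponnetto and De Vito [3] found the optimal rate when $f_{\mathcal H}\in\mathcal H_K$, which is our case $\beta=1$. For $\beta<1$, most results assume $f_{\mathcal H}=f_\rho$. In that setting Guo and Zhou [6] continued the study of unbounded sampling, and the rate $m^{-\beta/(\beta+p)}$ was obtained in [13,5,19] under additional sup-norm embedding conditions. Our lower bounds make no claim about that smaller class of distributions.

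The closest upper bound we know for $f_{\mathcal H}$ is due to Lin, Rudi, Rosasco and Cevher [7]. They assume a moment hypothesis, a bound $O(\lambda^{-p})$ on the effective dimension, a source condition $f_{\mathcal H}=L_K^{\beta/2}g$ with $\|g\|_\rho$ bounded, and

$$\int(f_{\mathcal H}-f_\rho)^2\,K_x\otimes K_x\,d\rho_X\preceq B^2\,T.\tag{2.4}$$

Their rate is $m^{-\beta/(\beta+p)}$ if $\beta+p>1$, and $m^{-\beta}\log^2m$ otherwise. Theorem 2 does not use (2.4). Theorem 3 with $r=1$, together with Remark 4 below, shows that without (2.4) no algorithm attains their rates when $\beta<1$ and $p<1$. Wang and Zhou [18, Section 2] proposed combining the covering number and eigenvalue approaches, and (2.2) gives the exact outcome of combining (1.4) with (2.1).

The second line concerns misspecified linear regression in $\mathbb R^d$ with bounded data and predictors of norm at most $b$. Shamir [11] proved a lower bound of order $(d+b^2)/m$, for large $m$, for algorithms returning such a predictor. Its term $b^2/m$ is the finite-dimensional counterpart of our rate $m^{-\beta}$. Vaškevičius and Zhivotovskiy [17] showed that correlation between residuals and leverage makes constrained least squares worse than this bound. We use the same correlation, in a form that defeats every algorithm. Our main new step is to measure how much of it conditions (1.3) and (1.4) allow across many scales at once.

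## 3. Error decomposition

Throughout, $A\lesssim B$ means that $A\le cB$ with $c$ depending only on the fixed exponents and constants, and $A\asymp B$ means $A\lesssim B\lesssim A$. Sections 3 and 4 work under the assumptions of Theorem 2.

This section follows the integral operator method of [3,12]. Let $f_\lambda$ be the minimizer in (1.3), so that

$$\|f_\lambda-f_{\mathcal H}\|_\rho^2\le C_\beta\lambda^\beta,\qquad\|f_\lambda\|_\infty^2\le\kappa^2C_\beta\lambda^{\beta-1}.\tag{3.1}$$

Put $T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. Define the *leverage function* and a weighted integral of it by

$$h_\lambda(x)=\langle(T+\lambda I)^{-1}K_x,K_x\rangle_K\le\frac{\kappa^2}\lambda,\qquad\mathcal V(\lambda)=\int(1+f_{\mathcal H}^2)\,h_\lambda\,d\rho_X.$$

**Lemma 1.** *Let $\xi(z)=(y-f_\lambda(x))(T+\lambda I)^{-1/2}K_x$. If $T\preceq2T_{\mathbf x}+\mu I$ for some $\mu>0$, then*

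$$\|f_{\mathbf z}-f_\lambda\|_\rho\le\Big(2+\frac\mu\lambda\Big)\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-\mathbb E\xi\Big\|_K.$$

**Proof.** Since $f_\rho-f_{\mathcal H}$ is orthogonal to $\mathcal H_K$ in $L^2_{\rho_X}$, the normal equation for $f_\lambda$ reads $\mathbb E[(y-f_\lambda(x))K_x]=\lambda f_\lambda$. Combining it with the normal equation for $f_{\mathbf z}$ gives

$$(T_{\mathbf x}+\lambda I)(f_{\mathbf z}-f_\lambda)=(T+\lambda I)^{1/2}\Big(\frac1m\sum_i\xi(z_i)-\mathbb E\xi\Big).$$

The assumption implies $T+\lambda I\preceq(2+\mu/\lambda)(T_{\mathbf x}+\lambda I)$. Hence $(T+\lambda I)^{1/2}(T_{\mathbf x}+\lambda I)^{-1}(T+\lambda I)^{1/2}$ has norm at most $2+\mu/\lambda$. It remains to use $\|f\|_\rho\le\|(T+\lambda I)^{1/2}f\|_K$. □

We need the Bernstein inequality in a separable Hilbert space, in the form given in [3, Proposition 2].

**Lemma 2.** *If $\mathbb E\|\xi-\mathbb E\xi\|^\ell\le\frac12\ell!\,vB^{\ell-2}$ for all integers $\ell\ge2$, then with confidence $1-\delta/2$,*

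$$\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-\mathbb E\xi\Big\|\le2\Big(\frac Bm+\sqrt{\frac vm}\Big)\log\frac4\delta.$$

The next lemma supplies the assumption of Lemma 1. For $r<1$ it uses the self-bounding argument of Rudelson [8], applied to sup-norm entropy as in [15].

**Lemma 3.** *With confidence $1-\delta/2$ we have $T\preceq2T_{\mathbf x}+\mu I$, for a deterministic $\mu\lesssim\lambda_m\log(4/\delta)$.*

**Proof.** Let $r=1$. By [9, Lemma 3.6], if $m>3$ and $9\kappa^2m^{-1}\log(2m/\delta)\le\mu\le\|T\|$, then $T+\mu I\preceq2(T_{\mathbf x}+\mu I)$ with confidence $1-\delta/2$. Take $\mu=9\kappa^2m^{-1}\log(2m/\delta)$. If $\mu>\|T\|$, which covers $m\le3$, the inequality is trivial. Since $m\lambda_m$ is a positive power of $m$ when $r=1$, this $\mu$ has the required size.

Let $r<1$. For $\mu>0$ put

$$\mathcal F=\{f:\|f\|_\rho^2+\mu\|f\|_K^2\le\mu\}\subset B_1,\qquad\Delta=\sup_{f\in\mathcal F}|\langle(T-T_{\mathbf x})f,f\rangle_K|\le\kappa^2.$$

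Let $\varsigma_i$ be independent random signs. Given the inputs, the process $m^{-1/2}\sum_i\varsigma_if(x_i)^2$ on $\mathcal F$ vanishes at $f=0$. Its increments are sub-Gaussian for the distance $2\sqrt{\mu+\Delta}\,\|f-g\|_\infty$, because $\frac1m\sum_if(x_i)^2\le\mu+\Delta$ on $\mathcal F$.

Symmetrization and the moment form of Dudley's inequality [16, Sections 2.2 and 2.3] give, for $q\ge1$,

$$\|\Delta\|_{L^q}\lesssim\sqrt{\frac qm}\,\big(\mu+\|\Delta\|_{L^q}\big)^{1/2}\int_0^{2\kappa}\sqrt{\log(1+\mathcal N(B_1,\eta))}\,d\eta.$$

The integral is bounded since $s<2$. Thus $\|\Delta\|_{L^q}^2\le c_1\frac qm(\mu+\|\Delta\|_{L^q})$ for a constant $c_1$.

Choose $q=\log(4/\delta)$ and $\mu=42c_1q/m$. Then $\|\Delta\|_{L^q}\le\mu/6$, so $\Delta\le\mu/2$ outside an event of probability $3^{-q}\le\delta/2$. By homogeneity, $\Delta\le\mu/2$ implies $T-T_{\mathbf x}\preceq\frac12(T+\mu I)$, which is the assertion. □

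**Proposition 1.** *For $\lambda=\lambda_m$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\lesssim\Big(\lambda^\beta+\frac{\mathcal V(\lambda)}m\Big)\Big(\log\frac4\delta\Big)^4.$$

**Proof.** We have $\|\xi(z)\|_K^2=(y-f_\lambda(x))^2h_\lambda(x)$. By (1.2), for $\ell\ge2$,

$$\mathbb E\|\xi-\mathbb E\xi\|_K^\ell\le2^{2\ell-1}\Big(\frac\kappa{\sqrt\lambda}\Big)^{\ell-2}\int\big(C\ell!M^\ell+\|f_\lambda\|_\infty^{\ell-2}f_\lambda^2\big)h_\lambda\,d\rho_X.$$

So Lemma 2 applies with

$$B=4\kappa\lambda^{-1/2}\max\{M,\|f_\lambda\|_\infty\},\qquad v=16\int(CM^2+f_\lambda^2)h_\lambda\,d\rho_X.$$

From (3.1) and $h_\lambda\le\kappa^2/\lambda$ we get $B^2\lesssim\lambda^{\beta-2}$ and $v\lesssim\mathcal V(\lambda)+\lambda^{\beta-1}$. Since $m\lambda\ge1$,

$$\frac{B^2}{m^2}+\frac vm\lesssim\lambda^\beta+\frac{\mathcal V(\lambda)}m.$$

Lemmas 1–3 and (3.1) complete the proof. □

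## 4. Dealing with an unbounded projection

It remains to estimate $\mathcal V(\lambda)$. We do so in three steps. First we bound the leverage carried by a small set. Then we bound the measure of each level set of $f_{\mathcal H}$. Finally we show that only a few level sets can come close to that bound.

### 4.1. Bounding leverage on small sets

**Lemma 4.** *(a) If $r<1$, then for every probability measure $\nu$ the $i$th eigenvalue of $T_\nu$ is at most $C_1i^{-1/r}$, where $C_1=4(C_0/\log2)^{1/r}$. Moreover,*

$$\log\det(I+T_\nu/\tau)\lesssim\tau^{-r}\qquad\forall\tau>0.\tag{4.1}$$

*(b) For every Borel set $A$ with $\rho_X(A)=W$ and every $\lambda>0$,*

$$\int_Ah_\lambda\,d\rho_X\lesssim\min\Big\{\frac W\lambda,\ \Big(\frac W\lambda\Big)^r,\ \lambda^{-p}\Big\}.\tag{4.2}$$

**Proof.** (a) Let $\sigma>0$ be the $i$th eigenvalue. On the span of the first $i$ eigenvectors we have $\|f\|_{L^2_\nu}^2\ge\sigma\|f\|_K^2$. So $B_1$ contains a ball of radius $\sqrt\sigma$ in an $i$-dimensional subspace of $L^2_\nu$.

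A sup-norm cover of $B_1$ with radius $\sqrt\sigma/2$ projects to a cover of this ball by balls of half its radius. By comparison of volumes it has at least $2^i$ elements. Hence $i\log2\le C_0(4/\sigma)^r$, which is the eigenvalue bound. It follows that

$$\log\det(I+T_\nu/\tau)\le\sum_{i\ge1}\log\Big(1+\frac{C_1}{\tau i^{1/r}}\Big)\le\Big(\frac{C_1}\tau\Big)^r\int_0^\infty\log(1+x^{-1/r})\,dx,$$

and the integral is finite.

(b) The first bound follows from $h_\lambda\le\kappa^2/\lambda$. It gives the second if $r=1$ and the third if $p=1$. For $p<1$, condition (2.1) yields

$$\int_Xh_\lambda\,d\rho_X=\sum_i\frac{\sigma_i}{\sigma_i+\lambda}\le\Big(\frac{C_p}\lambda\Big)^p\int_0^\infty\frac{dx}{1+x^{1/p}}.$$

For $r<1$ and $W>0$, let $\nu=\rho_X(\cdot\,|A)$. Then $T\succeq WT_\nu$, so

$$\int_Ah_\lambda\,d\rho_X=\operatorname{tr}\big[WT_\nu(T+\lambda I)^{-1}\big]\le\operatorname{tr}\big[WT_\nu(WT_\nu+\lambda I)^{-1}\big]\le\log\det\Big(I+\frac{WT_\nu}\lambda\Big).$$

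Now apply (4.1). □

### 4.2. Bounding a single level set

Let $\beta<1$. For integers $j\ge0$ define

$$A_j=\{x:2^j<f_{\mathcal H}(x)^2\le2^{j+1}\},\qquad W_j=\rho_X(A_j),\qquad\theta_j=2^jW_j^{1-\beta}.$$

For indices with $W_j>0$, put

$$\varphi_j=\frac1{W_j}\int_{A_j}\operatorname{sgn}(f_{\mathcal H}(x))K_x\,d\rho_X,\qquad\tau_j=W_j\Big(\frac{\theta_j}{4C_\beta}\Big)^{1/\beta},\qquad g_j=f_{\tau_j}.$$

Note that $\|\varphi_j\|_K\le\kappa$ and $C_\beta\tau_j^\beta=2^jW_j/4$. Thus (1.3) gives

$$\|g_k-f_{\mathcal H}\|_\rho^2\le\frac{2^kW_k}4,\qquad\Big(\frac{\theta_k}{4C_\beta}\Big)^{1/\beta}\|g_k\|_K^2\le\frac{2^k}4.\tag{4.3}$$

By the reproducing property and the Cauchy–Schwarz inequality,

$$\Big|\langle g_k,\varphi_j\rangle_K-\frac1{W_j}\int_{A_j}|f_{\mathcal H}|\,d\rho_X\Big|\le\frac12\Big(\frac{2^kW_k}{W_j}\Big)^{1/2}.\tag{4.4}$$

Taking $j=k$, we find

$$\langle g_k,\varphi_k\rangle_K^2\ge2^k/4.\tag{4.5}$$

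**Lemma 5.** *If $\beta<1$, then $\theta_k\le4C_\beta\kappa^{2\beta}$ for all $k\ge0$. Hence $W_k\lesssim2^{-k/(1-\beta)}$.*

**Proof.** Suppose $W_k>0$. By (4.5), $\kappa^2\|g_k\|_K^2\ge2^k/4$. Compare this with the second inequality in (4.3). □

### 4.3. A determinant argument across level sets

When $\beta+r=1$, Lemma 5 allows about $\log m$ level sets to contribute equally to $\mathcal V(\lambda_m)$. The covering number condition rules this out, because each such level set requires a new direction in $\mathcal H_K$. We count these directions with the determinant argument known from linear bandits and the eluder dimension [1,10].

**Lemma 6.** *If $\beta<1$ and $r<1$, then*

$$\#\{j:\theta_j>t\}\lesssim t^{-\frac r{\beta(1-r)}}\qquad\forall t>0.$$

*Consequently, the $k$th largest of the numbers $\theta_j$ is $\lesssim k^{-\beta(1-r)/r}$.*

**Proof.** By summation over dyadic ranges, it is enough to bound the size $J\ge1$ of an arbitrary finite set $\mathcal J$ of indices with $t<\theta_j\le2t$. Put

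$$\tau=\Big(\frac t{4C_\beta}\Big)^{1/\beta},\qquad S_k=\sum_{j\in\mathcal J,\ j<k}\varphi_j\otimes\varphi_j,\qquad S=\sum_{j\in\mathcal J}\varphi_j\otimes\varphi_j.$$

For $j<k$ in $\mathcal J$,

$$(W_k/W_j)^{1-\beta}=2^{j-k}\theta_k/\theta_j\le2^{1+j-k}\le1,$$

and therefore $W_k/W_j\le2^{1+j-k}$. Now (4.4) gives $|\langle g_k,\varphi_j\rangle_K|\le\frac32\,2^{(j+1)/2}$. Together with (4.3), this shows that for $k\in\mathcal J$,

$$\langle(S_k+\tau I)g_k,g_k\rangle_K\le\frac92\sum_{0\le j<k}2^j+\frac{2^k}4\le\frac{19}4\,2^k.$$

By the Cauchy–Schwarz inequality and (4.5),

$$\langle(S_k+\tau I)^{-1}\varphi_k,\varphi_k\rangle_K\ge\frac{\langle g_k,\varphi_k\rangle_K^2}{\langle(S_k+\tau I)g_k,g_k\rangle_K}\ge\frac1{19}.$$

Adding the rank one operators one at a time, we obtain

$$\log\det(I+S/\tau)=\sum_{k\in\mathcal J}\log\big(1+\langle(S_k+\tau I)^{-1}\varphi_k,\varphi_k\rangle_K\big)\ge J\log\frac{20}{19}.$$

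On the other hand, $\langle f,\varphi_j\rangle_K^2\le W_j^{-1}\int_{A_j}f^2d\rho_X$ for every $f\in\mathcal H_K$. So $S\preceq JT_\nu$ for the probability measure

$$\nu=\frac1J\sum_{j\in\mathcal J}\rho_X(\cdot\,|A_j).$$

By (4.1), $\log\det(I+S/\tau)\lesssim(J/\tau)^r$. Hence $J^{1-r}\lesssim\tau^{-r}\asymp t^{-r/\beta}$, as required. □

**Proof of Theorem 2.** Let $\lambda=\lambda_m$. By Proposition 1 it suffices to show that

$$\mathcal V(\lambda)\lesssim m\lambda^\beta.\tag{4.6}$$

If $\beta=1$, letting the parameter in (3.1) tend to zero shows that $f_{\mathcal H}^2\le\kappa^2C_\beta$ almost everywhere. Then $\mathcal V(\lambda)\lesssim\lambda^{-p}=m\lambda$ by (4.2).

Let $\beta<1$. Splitting $X$ into $\{f_{\mathcal H}^2\le1\}$ and the sets $A_j$, we get from (4.2)

$$\mathcal V(\lambda)\lesssim\lambda^{-p}+\sum_{j\ge0}2^j\min\Big\{\frac{W_j}\lambda,\Big(\frac{W_j}\lambda\Big)^r,\lambda^{-p}\Big\}.\tag{4.7}$$

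*Case $\beta+r>1$.* Let $H=\lambda^{-(1-\beta)(1-p/r)}\ge1$. The first term of (4.7) and the terms with $2^j\le H$ total $\lesssim H\lambda^{-p}=\lambda^{\beta-1-\gamma}$. By Lemma 5, the remaining terms total

$$\lesssim\lambda^{-r}\sum_{2^j>H}2^{-j(\beta+r-1)/(1-\beta)}\lesssim\lambda^{-r+(\beta+r-1)(1-p/r)}=\lambda^{\beta-1-\gamma}.$$

Since $m=\lambda^{-1-\gamma}$, this proves (4.6).

*Case $\beta+r\le1$.* Here $\lambda^{-p}\le\lambda^{\beta-1}$. By Lemma 5, the terms with $2^j>\lambda^{\beta-1}$ total

$$\lesssim\lambda^{-1}\sum_{2^j>\lambda^{\beta-1}}2^{-j\beta/(1-\beta)}\lesssim\lambda^{\beta-1}\le m\lambda^\beta.$$

The remaining terms total at most

$$\Sigma:=\lambda^{-r}\sum_{2^j\le\lambda^{\beta-1}}2^jW_j^r.$$

If $r<1-\beta$, Lemma 5 bounds the summands by a constant times the increasing geometric sequence $2^{j(1-\beta-r)/(1-\beta)}$. Thus $\Sigma\lesssim\lambda^{\beta-1}$.

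If $r=1-\beta$, the summands equal $\theta_j$, and there are at most $1+\log_2m$ of them. Lemma 6 gives

$$\Sigma\lesssim\lambda^{\beta-1}\sum_{1\le k\le1+\log_2m}k^{-\beta^2/(1-\beta)}=m\lambda^\beta.$$

This proves (4.6) in all cases. □

## 5. Deriving lower bounds by perturbing the marginal

We use partially linear kernels. Let $X'$ be a bounded subset of $\ell^2$, with standard basis $\{e_j\}$, and let $K_0$ be a bounded continuous kernel on a space $U$. On $X=X'\times U$ put

$$K((t,u),(t',u'))=\langle t,t'\rangle+K_0(u,u').\tag{5.1}$$

Then $\mathcal H_K$ consists of the functions $f(t,u)=\langle c,t\rangle+g(u)$ with $c\in\ell^2$ and $g\in\mathcal H_{K_0}$. The norm $\|f\|_K^2$ is the minimum of $\|c\|^2+\|g\|_{K_0}^2$ over such representations.

The construction has $J$ blocks. In block $j$, two nearby points with opposite labels force a steep slope in the coordinate $t_j$. This makes $f_{\mathcal H}$ large, with opposite signs, at the two points of each of $d_j$ rare pairs. A statistically undetectable imbalance of mass within a pair then produces a sizeable change in $f_{\mathcal H}$.

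### 5.1. Choosing the scales

Let $\lambda=\lambda_m$ and $b_j=j^{(1-1/r)/2}$ for $j\in\mathbb N$. Choose

$$\begin{aligned}
&J=1,&&d_1=1,&&\text{if }\beta+r<1,\\
&J=\big\lfloor\tfrac p2\log_2\tfrac1\lambda\big\rfloor,&&d_j=2^j,&&\text{if }\beta+r=1,\\
&J=1,&&d_1=\lfloor2^{-r/\beta}\lambda^{-p}\rfloor,&&\text{if }\beta+r>1.
\end{aligned}$$

These are positive integers for large $m$. For $1\le j\le J$ put

$$I_j=\{d_j,\dots,2d_j-1\},\qquad w_j=\lambda d_j^{1/r},\qquad\mu_j=w_jb_j^2,\qquad\varepsilon_j=\Big(\frac{d_j}{4mw_j}\Big)^{1/2}.$$

The sets $I_j$ are disjoint and $\sum_jd_j\le2\lambda^{-p}$. Also $\varepsilon_j\le\frac12$, because $m\lambda\ge1$.

**Lemma 7.** *For all sufficiently large $m$,*

$$\mu_{j+1}\ge2\mu_j\ \ (j<J),\qquad w_j\le\mu_j^\beta,\qquad\sum_j\mu_j^\beta\le\frac12,\qquad\sum_j\mu_j^\beta\varepsilon_j^2\asymp\lambda^\beta.$$

**Proof.** If $\beta+r\ne1$, there is one block, and $\mu_1=w_1\le2^{-1/\beta}$ for large $m$. The first three claims follow.

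If $\beta+r=1$, then $\mu_{j+1}/\mu_j=2^{1/r}(1+1/j)^{1-1/r}\ge2$. Moreover $\mu_j\le w_j\le\lambda^{1/2}$ and $J\asymp\log m$. So for large $m$ we have $J\lambda^{\beta/2}\le\frac12$ and $w_j^{1-\beta}\le b_J^{2\beta}\le b_j^{2\beta}$. These give the third and second claims.

Finally,

$$\sum_j\mu_j^\beta\varepsilon_j^2=\frac{\lambda^{\beta-1}}{4m}\sum_jb_j^{2\beta}d_j^{(\beta+r-1)/r}.$$

In the three cases, the last sum is $1$, is $\sum_{j\le J}j^{-\beta^2/(1-\beta)}$, and is $\asymp\lambda^{-\gamma}$, respectively. By (2.2), it is $\asymp m\lambda$ in each case. □

### 5.2. A family of distributions with the same regression function

We need two properties of the kernel (5.1).

**(P1)** The set $X'$ contains $\{ae_j:|a|\le b_j\}$ for every $j\le J$.

**(P2)** There are distinct points $u_0$ and $u_i$, $i\in\bigcup_jI_j$, in $U$ such that, for any real numbers $v_i$, some $g\in\mathcal H_{K_0}$ satisfies

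$$g(u_0)=0,\qquad g(u_i)=v_i,\qquad\|g\|_{K_0}^2\le C_2\sum_jd_j^{1/r-1}\sum_{i\in I_j}v_i^2.$$

Here $C_2$ is independent of $m$.

Let $a_j=\mu_j^{(1-\beta)/2}$. The inequality $w_j\le\mu_j^\beta$ says that $a_j\le b_j$. For a vector of signs $\omega=(\omega_i)$, define $\rho^\omega$ by the following table, where $j\le J$ and $i\in I_j$.

| Input | Mass | Output |
|---|---|---|
| $(\pm a_je_j,\ u_0)$ | $\mu_j^\beta/2$ each | $\pm1$ |
| $(\pm b_je_j,\ u_i)$ | $\dfrac{w_j}{2d_j}(1\pm\varepsilon_j\omega_i)$ | $0$ |
| $(0,\ u_0)$ | $1-\sum_j(\mu_j^\beta+w_j)$ | $0$ |

By Lemma 7, this is a probability measure.

**Proposition 2.** *Assume (P1) and (P2), and let $m$ be sufficiently large. Every $\rho^\omega$ satisfies (1.3), with $C_\beta$ independent of $m$ and $\omega$. For every algorithm, (2.3) holds under some $\rho^\omega$, with $c>0$ independent of $m$ and of the algorithm.*

**Proof.** *Step 1: the projection.* Put $c_j=\mu_j^{(\beta-1)/2}/(2-\varepsilon_j^2)$. Let $g_\omega$ be given by (P2) for the values $v_i=-c_jb_j\varepsilon_j\omega_i$, $i\in I_j$. We claim that under $\rho^\omega$,

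$$f_{\mathcal H}(t,u)=\sum_{j\le J}c_jt_j+g_\omega(u).\tag{5.2}$$

Denote the right-hand side by $f$. Given $u=u_0$, the residual $y-f$ has mean zero by symmetry. Given $u=u_i$ with $i\in I_j$, the coordinate $t_j$ has mean $b_j\varepsilon_j\omega_i$, so $y-f=-c_j(t_j-b_j\varepsilon_j\omega_i)$ again has mean zero. Hence $y-f$ is orthogonal to every function of $u$. For $j\le J$,

$$\mathbb E[(y-f)t_j]=\mu_j^\beta a_j(1-c_ja_j)-c_jw_jb_j^2(1-\varepsilon_j^2)=\mu_j^{(1+\beta)/2}-c_j\mu_j(2-\varepsilon_j^2)=0.$$

The coordinates with $j>J$ vanish almost surely. This proves (5.2).

*Step 2: the approximation error.* The functions $c_jt_j$ have disjoint supports under $\rho^\omega_X$, and

$$\|c_jt_j\|_\rho^2=2c_j^2\mu_j\le2\mu_j^\beta,\qquad c_j^2\le\mu_j^{\beta-1}.\tag{5.3}$$

By Lemma 7 and (P2),

$$G:=\|g_\omega\|_\rho^2=\sum_jw_jc_j^2b_j^2\varepsilon_j^2\asymp\lambda^\beta,\qquad\|g_\omega\|_{K_0}^2\le C_2G/\lambda.\tag{5.4}$$

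Note that $G$ does not depend on $\omega$.

Given $\tau>0$, approximate $f_{\mathcal H}$ by keeping in (5.2) the terms with $\mu_j>\tau$, and by keeping $g_\omega$ only when $\tau<\lambda$. This gives

$$\mathcal D(\tau)\le4\sum_{\mu_j\le\tau}\mu_j^\beta+\tau\sum_{\mu_j>\tau}\mu_j^{\beta-1}+2G\,\mathbf 1_{\{\tau\ge\lambda\}}+C_2G\,\frac\tau\lambda\,\mathbf 1_{\{\tau<\lambda\}}.$$

The last two terms are $\lesssim\tau^\beta$ by (5.4). So are the first two, because the $\mu_j$ grow geometrically and because $J=1$ when $\beta=1$. Thus (1.3) holds.

*Step 3: testing.* We use Assouad's method; see [14, Chapter 2]. Suppose $\omega$ and $\omega'$ differ only at an index $i\in I_j$. The Hellinger affinity of $\rho^\omega$ and $\rho^{\omega'}$ is

$$1-\frac{w_j}{d_j}\Big(1-\sqrt{1-\varepsilon_j^2}\Big)\ge1-\frac{w_j\varepsilon_j^2}{d_j}=1-\frac1{4m}.$$

So the laws $P,P'$ of the samples have affinity at least $\frac34$. By the Cauchy–Schwarz inequality,

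$$\sum_{\mathbf z}\min\{P(\mathbf z),P'(\mathbf z)\}\ge\frac12\Big(\sum_{\mathbf z}\sqrt{P(\mathbf z)P'(\mathbf z)}\Big)^2>\frac14.$$

Consequently, if $\omega$ is uniformly distributed, any guess of $\omega_i$ from the sample is wrong with probability at least $\frac18$.

For $i\in I_j$, the point $(b_je_j,u_i)$ has mass at least $w_j/(4d_j)$, and $f_{\mathcal H}$ takes the value $c_jb_j(1-\varepsilon_j\omega_i)$ there. Guess $\hat\omega_i=1$ if $\hat f_{\mathbf z}(b_je_j,u_i)\le c_jb_j$, and $\hat\omega_i=-1$ otherwise. A wrong guess implies an error of at least $c_jb_j\varepsilon_j$ at this point. Therefore

$$\|\hat f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\ge\frac G4\Lambda,\qquad\Lambda:=\frac1G\sum_j\sum_{i\in I_j}\frac{w_j}{d_j}c_j^2b_j^2\varepsilon_j^2\,\mathbf 1_{\{\hat\omega_i\ne\omega_i\}}.$$

We have $0\le\Lambda\le1$ and $\mathbb E\Lambda\ge\frac18$. Hence $\Lambda\ge\frac1{16}$ with probability at least $\frac1{15}$. The same then holds for some fixed $\omega$, and (2.3) follows from (5.4). □

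**Remark 4.** If $\beta+r\ne1$, these distributions also satisfy the source condition of [7] with a uniform constant. For $f\in\mathcal H_K$, Hölder's inequality in the eigenbasis of $L_K$ gives $\|L_K^{-\beta/2}f\|_\rho\le\|f\|_\rho^{1-\beta}\|f\|_K^\beta$. By (5.3) and (5.4), the right-hand side is bounded for $f=c_1t_1$ and for $f=g_\omega$, the only two terms in (5.2).

### 5.3. Verifying the capacity conditions

**Proof of Theorem 3.** In (5.1) take

$$X'=U=\{ae_i:i\in\mathbb N,\ |a|\le b_i\}\subset\ell^2,\qquad K_0(u,u')=\langle u,u'\rangle.$$

Then $K(x,x)\le2$, and $X$ is compact if $r<1$ because $b_i\to0$. Property (P1) is clear. Property (P2) holds with $u_0=0$, $u_i=b_ie_i$ and $C_2=2^{1/r-1}$, as one sees by taking $g(u)=\sum_iv_i\langle e_i,u\rangle/b_i$. Under every $\rho^\omega$, the output equals

$$F(t,u)=\operatorname{sgn}\Big(\sum_jt_j\Big)\mathbf 1_{\{u=0\}}.$$

By Proposition 2, it remains to check the capacity.

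We start with (2.1). Identify $\mathcal H_K$ with $\ell^2\oplus\ell^2$. Then $T\preceq2(T'\oplus T'')$, where $T'=\mathbb E[t\otimes t]$ and $T''=\mathbb E[u\otimes u]$ are diagonal. The nonzero entries of $T'$ are $2\mu_j\le2$. Those of $T''$ are $w_jb_i^2/d_j\le\lambda$ for $i\in I_j$, and there are at most $2\lambda^{-p}$ of them. So for $0<\tau\le4$, the number of eigenvalues of $T$ that are at least $\tau$ is bounded by

$$1+\log_2(4/\tau)+2\lambda^{-p}\,\mathbf 1_{\{\tau\le2\lambda\}}\lesssim\tau^{-p}.$$

Taking $\tau=\sigma_i$ proves (2.1), uniformly in $m$ and $\omega$.

Now let $r<1$. Condition (1.4) amounts to a classical entropy estimate for diagonal operators [4], for which we include a short proof. Each $f\in B_1$ has the form $\langle c,t\rangle+\langle c',u\rangle$ with $\|c\|,\|c'\|\le1$, so it suffices to cover the first summands. Note that $\sup_{t\in X'}|\langle c,t\rangle|=\sup_ib_i|c_i|$.

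Round each $b_ic_i$ toward zero to a number $n_i\eta$ with $n_i\in\mathbb Z$. This changes the function by at most $\eta$ in sup-norm. With $\zeta=\eta^{-2r}$, the integers $n_i$ satisfy

$$\sum_in_i^2(i/\zeta)^{1/r-1}=\zeta\sum_i\frac{n_i^2\eta^2}{b_i^2}\le\zeta.$$

Let $\vartheta(x)=\sum_{k\in\mathbb Z}e^{-k^2x}$. The number of such integer sequences is at most $e^\zeta\prod_i\vartheta((i/\zeta)^{1/r-1})$. As $\vartheta$ is decreasing, the logarithm of this number is at most

$$\zeta\Big(1+\int_0^\infty\log\vartheta(x^{1/r-1})\,dx\Big).$$

The integral is finite, since $\log\vartheta$ has a logarithmic singularity at zero and decays exponentially at infinity. Hence $\log\mathcal N(B_1,2\eta)\lesssim\eta^{-2r}$ for all $\eta>0$. □

**Proof of Example 1.** By the Birman–Solomyak theorem [2], the unit ball of $H^\alpha([0,1]^n)$ has sup-norm entropy $O(\eta^{-n/\alpha})$. The linear term adds only $O(\log(1/\eta))$ as $\eta\to0$. So Theorem 2 applies with $p=r=n/(2\alpha)$.

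For the lower bound we have $J=1$, and (P1) holds with $X'=[-1,1]e_1$. Place $d_1$ smooth bumps of height one and width $\asymp d_1^{-1/n}$ in the open cube, with disjoint supports. Each has squared $H^\alpha$ norm $\lesssim d_1^{2\alpha/n-1}=d_1^{1/r-1}$. Thus (P2) holds with the $u_i$ at their peaks and $u_0=0$, and Proposition 2 applies. □

**Proof of Example 2.** Take $r=1$ and $p=n/(n+q)$. We first check (2.1). For $l\in\mathbb Z^n$, let $Q_l=[-1,1]\times(l+[0,1)^n)$ and $\pi_l=\rho_X(Q_l)$. Then $\sum_l(1+|l|)^q\pi_l\lesssim1$.

The unit ball of the Gaussian space, restricted to a unit cube, is bounded in every $H^\alpha$, uniformly in the position of the cube. So the restrictions of $B_1$ to $Q_l$ satisfy (1.4) with exponent $2r'$, where $r'=p/2$, uniformly in $l$. The proof of the second bound in (4.2) uses covering numbers only on the set $A$. It therefore gives

$$\int_{Q_l}h_\tau\,d\rho_X\lesssim\min\{\pi_l/\tau,\ (\pi_l/\tau)^{r'}\}.$$

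For $0<\tau\le1$ let $R=\tau^{-1/(n+q)}$. The cubes with $|l|>R$ contribute $\lesssim R^{-q}/\tau=\tau^{-p}$. Since $qr'/(1-r')<n$, Hölder's inequality shows that the others contribute

$$\lesssim\tau^{-r'}\Big(\sum_{|l|\le R}(1+|l|)^{-qr'/(1-r')}\Big)^{1-r'}\lesssim\tau^{-r'}R^{n(1-r')-qr'}=\tau^{-p}.$$

Hence $\sum_i\sigma_i/(\sigma_i+\tau)\lesssim\tau^{-p}$. For $\tau>1$ the same bound follows from $\operatorname{tr}T\le2$. Taking $\tau=\sigma_i$ gives (2.1), so Theorem 2 applies.

For the lower bound, again $J=1$. Take $u_0=0$ and distinct nonzero points $u_i\in\mathbb Z^n$ with $|u_i|\lesssim d_1^{1/n}$. By Poisson summation, the symbol of the matrix $(e^{-|l-l'|^2})_{l,l'\in\mathbb Z^n}$ is continuous and strictly positive. So all its finite principal submatrices have uniformly bounded inverses, which gives (P2) with $r=1$. Finally,

$$\int|u|^qd\rho^\omega_X\lesssim w_1d_1^{q/n}=\lambda d_1^{1/p}\le1,$$

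and Proposition 2 applies. □

**Proof of Theorem 1.** Apply Theorems 2 and 3 with $p=r=s/2$, using Remark 1. Off the line $\beta+r=1$ we have $\lambda_m^\beta=R_m$. On that line, the sum in (2.2) is of order $1$, $\log\log m$ or $(\log m)^{1-\beta^2/(1-\beta)}$ according as $\beta^2$ is larger than, equal to or smaller than $1-\beta$. The positive solution of $\beta^2=1-\beta$ is $\beta_*$, so $\lambda_m^\beta\asymp R_m$ in every case. □
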